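\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of Theorem~\ref{#1}}\nopagebreak\par}

\begin{document}

\begin{center}
{\Large\bf On the non-parametric validity of the least squares confidence interval for the regression slope}\\
(Running title: Least squares interval under arbitrary errors)
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the ordinary least squares confidence interval for the slope of a straight line when the design is equidistant and nothing is known about the distribution of the errors. For nominal levels of $95\%$ or more, we prove that the true confidence level is at least the nominal one minus $C\log n/\sqrt n$, where $C$ is an absolute constant. The errors may be iid or merely exchangeable, and no moments, symmetry or continuity are required. The main step is a new inequality: beyond $1.95$ standard deviations, the tail of every sum of independent centered uniform random variables is bounded by the normal tail, with constant one. The asymptotic guarantee fails at the level $90\%$ and, under exchangeable errors, at the level $95\%$ in a design with two clusters. We obtain similar guarantees for multiple regression with an independently and uniformly randomized predictor, and for the weighted version of Theil's interval in an arbitrary design.
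\end{abstract}

\section{Introduction}

The textbook confidence interval (CI) for the slope in the model $Y=\beta_0+\beta_1x+\varepsilon$ is derived from normality of the errors. When normality is in doubt, a standard remedy is the distribution-free CI of \citet{theil}. \citet{toth} examined another substitute, which applies Tukey's one-sample method to the pairwise slopes although they are dependent. In their simulations with normal, uniform and Cauchy errors, its true confidence level fell from the nominal $95\%$ to less than $30\%$. We ask their question about the interval that both methods are meant to replace. How low can the true level of the least squares CI be, if the error distribution is arbitrary?

For a fixed error distribution with finite positive variance and a regular design, the level tends to the nominal one by the central limit theorem. The permutation theory of \citet{wald} and \citet{hajek} leads to the same conclusion when no single error carries a noticeable share of the sum of squares. Recent guarantees that are uniform over a class of distributions rest on moment bounds \citep{derumigny}. None of this covers Cauchy errors or a few gross outliers, under which the $t$ statistic is not asymptotically normal. For a mean, no useful guarantee over all distributions exists \citep{bahadur}.

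We show that for the slope in an equidistant design such a guarantee does exist, and that the unmodified least squares CI provides it. At nominal levels of $95\%$ or more, its \emph{worst} true level over all error distributions tends to the nominal level. The $t$ statistic has many non-normal limits, but at these levels all of them err on the safe side.

The limits in question come from sums $X$ of independent centered uniform variables with total variance one. We prove that
\begin{equation}\label{intro}
P(X>t)\le P(Z>t)\qquad\text{for all }t\ge1.95,
\end{equation}
where $Z$ is standard normal. The closest earlier result known to us is by \citet{he}. They proved $P(X>t)\le 1.345\ldots\cdot P(Z>t)$ for all $t>0$, with the best constant for that range. In our problem this would secure a level of about $93.3\%$ in place of $95\%$. In geometric terms, (\ref{intro}) concerns the least volume of a central slab of a cube. \citet{barthe} found this volume for narrow slabs and obtained asymptotic results for wide ones. For weighted sums of random signs the best constant over all $t$ is about $3.178$ \citep{bentkus}, and four equal weights already violate (\ref{intro}). A statistical precedent is the theorem of \citet{bakirov} that the one-sample $t$ test is conservative at the usual levels for independent normal data with unequal variances.

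Sections~\ref{s_model} and~\ref{s_ls} contain the model and the main statistical result. Section~\ref{s_unif} reduces it to (\ref{intro}), and Sections~\ref{s_small} and~\ref{s_large} give the two halves of the argument for (\ref{intro}). Section~\ref{s_limits} shows that restrictions on the level and on the design are needed. Section~\ref{s_other} treats two further intervals. All proofs are in the Appendix.

\section{The model}\label{s_model}

We observe
\[
Y_i=\beta_0+\beta_1x_i+\varepsilon_i,\qquad i=1,2,\ldots,n,
\]
where $n\ge3$ and $x_1<\cdots<x_n$ are fixed. We shall refer to two conditions.

\begin{condition}\label{c_design}
The design is equidistant: $x_{i+1}-x_i$ does not depend on $i$.
\end{condition}

\begin{condition}\label{c_errors}
The random vector $(\varepsilon_1,\ldots,\varepsilon_n)$ is exchangeable.
\end{condition}

Condition~\ref{c_errors} holds for iid errors from any distribution, which may change with $n$. We write $\varphi$ for the standard normal density, $Q(t)=P(Z>t)$, and $z_{\alpha/2}=Q^{-1}(\alpha/2)$. The letter $C$ denotes absolute constants, not always the same.

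\section{The least squares confidence interval for slope}\label{s_ls}

Let $\hat\beta_1$ be the least squares slope, $RSS$ the residual sum of squares, and $S_{xx}=\sum(x_i-\bar x)^2$. The least squares $1-\alpha$ CI is the closed interval with endpoints
\begin{equation}\label{ls}
\hat\beta_1\pm\tau\sqrt{\frac{RSS}{(n-2)S_{xx}}},
\end{equation}
where $\tau$ is the upper $\alpha/2$ quantile of Student's distribution with $n-2$ degrees of freedom.

\begin{theorem}\label{t_main}
Let Conditions~\ref{c_design} and~\ref{c_errors} hold and let $0<\alpha\le0.05$. The probability that the CI~(\ref{ls}) lies entirely above $\beta_1$ is at most
\[
\frac\alpha2+\frac{C\log n}{\sqrt n},
\]
and so is the probability that it lies entirely below $\beta_1$.
\end{theorem}

Under normal errors the true level is exactly $1-\alpha$. Hence, for $\alpha\le0.05$ and equidistant designs,
\[
\lim_{n\to\infty}\ \inf\ P\bigl(\beta_1\text{ belongs to the CI (\ref{ls})}\bigr)=1-\alpha .
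\]
The infimum may be taken over all exchangeable errors, over all iid errors, or over all iid continuous errors.

\section{Sums of uniform random variables}\label{s_unif}

Let $U,U_1,U_2,\ldots$ be independent and uniform on $(-1,1)$, and independent of $Z$. Denote by $\cU$ the class of random variables distributed as
\begin{equation}\label{class}
X=\sum_{i=1}^m b_iU_i,\qquad b_1\ge\cdots\ge b_m>0,\qquad\sum_{i=1}^m b_i^2=3,
\end{equation}
for some $m\ge1$. The summands have variances $v_i=b_i^2/3$, which add up to one. The following inequality is the core of the paper.

\begin{theorem}\label{t_tail}
If $X\in\cU$ and $t\ge1.95$, then $P(X>t)\le Q(t)$.
\end{theorem}

By the central limit theorem, $Q(t)$ is therefore the exact supremum of $P(X>t)$ over $\cU$ for each $t\ge1.95$. In particular, every central slab of width $w\ge1.13$ in a unit cube has volume at least $1-2Q(\sqrt3\,w)$, and this is the best bound valid in all dimensions.

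The link with regression is that the position of a large error in an equidistant design is nearly uniform. The next theorem makes this precise by means of the coupling of \citet{hajek}. It does not require the $a_i$'s to be small.

\begin{theorem}\label{t_perm}
Let $\sum_{i=1}^n a_i=0$ and $\sum_{i=1}^n a_i^2=1$. Let $(R_1,\ldots,R_n)$ be a uniformly random permutation of $1,\ldots,n$, and let $r$ be the sample correlation coefficient of the pairs $(a_i,R_i)$. Then $X=\sqrt3\sum a_iU_i$ belongs to $\cU$, and
\[
\sup_t\bigl|P(\sqrt{n-1}\,r>t)-P(X>t)\bigr|\le\frac{C\log n}{\sqrt n}.
\]
\end{theorem}

For $t\ge2.61$ we prove Theorem~\ref{t_tail} by induction on $m$, following the scheme of \citet{bobkov}, which \citet{he} also use. The induction needs the whole range $1.95\le t\le2.61$ as an input, and this range is the difficult part. As in the cube slicing theorem of \citet{ball}, we split it according to the size of the largest coefficient.

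\section{The case of small coefficients}\label{s_small}

When all the $b_i$'s are small, the two sides of (\ref{intro}) are almost equal. Their difference is of the order of
\[
q=\sum v_i^2,
\]
so every error term has to be a small multiple of $q$. Put
\[
G_1(s)=E(Z-s)_+=\varphi(s)-sQ(s),\qquad G_2(s)=E(Z-s)_+^2=Q(s)-sG_1(s).
\]

\begin{theorem}\label{t_small}
Let $X\in\cU$ and $v_1\le1/4$. Then:

a) $P(X>t)\le Q(t)$ for $1.95\le t\le2.61$.

b) $E(X-s)_+\le G_1(s)+\dfrac q{20}\bigl(0.08-(s^2-1)\varphi(s)\bigr)$ for all real $s$.
\end{theorem}

\section{The case of a large coefficient}\label{s_large}

If $v_1>1/4$, we integrate out the largest summand. This turns a tail probability into a truncated first moment of the remaining sum. If that sum again has a large summand, we integrate once more and arrive at a truncated second moment. For second moments there are comparisons that hold for all coefficients. They rest on unimodality, in the spirit of the moment inequalities of \citet{latala}.

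\begin{theorem}\label{t_second}
For $X\in\cU$ and $y\ge0$:

a) $E(X-y)_+^2\le G_2(y)$.

b) $E(X+y)_+^2\le E(\sqrt3\,U+y)_+^2$.
\end{theorem}

Together with Theorem~\ref{t_small}b), this gives the bound on first moments that we need.

\begin{theorem}\label{t_first}
For every $X\in\cU$:

a) $E(X-s)_+\le G_1(s)+0.0006$ for $1.16\le s\le2.1$.

b) $E(X-s)_+\le\max\{G_1(s)+0.0017,\ 1.031\,G_1(s)\}$ for $s\ge0.89$.
\end{theorem}

The small excesses in Theorem~\ref{t_first} do no harm, because a uniform summand with variance over $1/4$ lowers the tail by more than they raise it.

\section{Other levels and other designs}\label{s_limits}

Suppose that $k$ errors at random positions equal one and the others equal zero. Under Condition~\ref{c_design}, Theorem~\ref{t_perm} shows that the $t$ statistic tends in distribution to $\sqrt{3/k}\,(U_1+\cdots+U_k)$. Table~\ref{tab} gives the resulting levels, computed from the piecewise polynomial distribution function of this sum.

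\begin{table}[h]\centering
\caption{Limiting true confidence levels (in \%) of the least squares CI in an equidistant design with $k$ equal outliers.}\label{tab}
\begin{tabular}{c|cccc}
Nominal level & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\hline
90 & 94.97 & 89.21 & 89.63 & 89.86\\
95 & 100 & 96.01 & 95.31 & 95.26\\
99 & 100 & 100 & 99.68 & 99.42
\end{tabular}
\end{table}

The first row shows that some restriction on the level is needed. The design matters too, as can be seen from the two-cluster design in the simulations of \citet{toth}.

\begin{theorem}\label{t_limits}
a) The number $1.95$ in Theorem~\ref{t_tail} cannot be replaced by $1.80$.

b) Let Condition~\ref{c_design} hold and let $2Q(\sqrt3)<\alpha<1$, where $2Q(\sqrt3)\approx0.0833$. There are iid continuous errors, with distribution depending on $n$, for which the upper limit of the true level of the CI~(\ref{ls}) is less than $1-\alpha$.

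c) For even $n$, let half of the $x_i$'s be evenly spaced over $[0,1/3]$ and half over $[2/3,1]$. There are exchangeable errors for which the true level of the $95\%$ CI~(\ref{ls}) tends to a limit below $94.5\%$.
\end{theorem}

\section{Two further confidence intervals}\label{s_other}

An experimenter who chooses the predictor at random needs no exchangeability, and may adjust for other variables.

\begin{theorem}\label{t_random}
Consider the model $Y=\beta_1x+M\gamma+\varepsilon$, where $M$ is an $n\times p$ matrix of rank $p$ with a column of ones, and $\nu=n-p-1\ge1$. Let the coordinates of $x$ be iid uniform on an interval and independent of $(M,\varepsilon)$, whose distribution is otherwise arbitrary. For $0<\alpha\le0.05$, the usual least squares $1-\alpha$ CI for $\beta_1$ has true level at least $1-\alpha-C\log(\nu+2)/\sqrt\nu$.
\end{theorem}

The roles of the design and the errors can also be interchanged, since ranks are equidistant. Let $S_{ij}=(Y_j-Y_i)/(x_j-x_i)$ be the sample slopes. The weighted version of Theil's CI \citep{scholz,sievers}, with the normal critical value, is
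\begin{equation}\label{weighted}
\Bigl\{\beta:\ \Bigl|\sum_{i<j}(x_j-x_i)\,\mathrm{sign}(S_{ij}-\beta)\Bigr|\le z_{\alpha/2}\sqrt{n(n+1)S_{xx}/3}\Bigr\}.
\end{equation}
The normal approximation behind it requires $\max_i(x_i-\bar x)^2/S_{xx}\to0$. At the usual levels the validity of the interval does not.

\begin{theorem}\label{t_weighted}
Let the errors be iid and continuous, and let $0<\alpha\le0.05$. For every design, the CI~(\ref{weighted}) has true level at least $1-\alpha-C\log n/\sqrt n$.
\end{theorem}

\section{Conclusions}

For a trend observed at equally spaced points, the least squares CI at a level of $95\%$ or more is asymptotically valid, uniformly over all exchangeable errors. This does not follow from asymptotic normality. It is a property of the uniform distribution, and it can be lost by changing the level or the design.

The result concerns coverage only: under heavy tails the least squares CI may be far longer than Theil's. Nor is it an exact small-sample statement. With $n=6$ and three equal outliers at random positions, the true level of the $95\%$ CI is $90\%$. We have not determined the best rate in Theorem~\ref{t_main}, or the best threshold in Theorem~\ref{t_tail}, which lies between $1.80$ and $1.95$.

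\section*{Appendix}

Theorems~\ref{t_perm}, \ref{t_small} and~\ref{t_second} are proved directly. Theorem~\ref{t_first} uses Theorems~\ref{t_small} and~\ref{t_second}, and Theorem~\ref{t_tail} uses Theorems~\ref{t_small} and~\ref{t_first}. The numerical constants below are values of elementary functions, of $Q$, and of the single integral (\ref{J}).

We use the functions $h=\varphi/Q$ and $\kappa=Q/G_1$, related by $h(z)=z+1/\kappa(z)$. Differentiation gives
\[
h'=h(h-z),\qquad \kappa'=\kappa^2-z\kappa-1,\qquad h''=h(1-\kappa')/\kappa^2 .
\]
The function $h$ is convex \citep{sampford}, so $\kappa'\le1$. Also $h'(z)\ge h'(0.89)>0.78>3/4$ for $z\ge0.89$, and therefore
\begin{equation}\label{hbound}
h(z)\ge\tfrac12\bigl(z+\sqrt{z^2+3}\bigr)\qquad(z\ge0.89).
\end{equation}
Further,
\begin{equation}\label{kbound}
\kappa(z)\ge\sqrt{3/2}+0.6z\qquad(z\ge0).
\end{equation}
Indeed, at a point of equality in (\ref{kbound}) we would have $\kappa'=0.5+0.2\sqrt{3/2}\,z-0.24z^2\le0.5625<0.6$. So once $\kappa$ is on or below this line, it stays below it. This is impossible, because $G_1(z)=\int_z^\infty Q\le Q(z)/z$ gives $\kappa(z)\ge z$ for $z>0$.

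\proofof{t_main}

If all the errors are equal, the CI contains $\beta_1$. Otherwise let $r$ be the sample correlation of the pairs $(x_i,\varepsilon_i)$ and put $S_{\varepsilon\varepsilon}=\sum(\varepsilon_i-\bar\varepsilon)^2$. Then $\hat\beta_1-\beta_1=r\sqrt{S_{\varepsilon\varepsilon}/S_{xx}}$ and $RSS=(1-r^2)S_{\varepsilon\varepsilon}$. Hence the CI lies above $\beta_1$ if and only if
\begin{equation}\label{tn}
\sqrt{n-1}\,r>t_n,\qquad\text{where } t_n=\tau\sqrt{\frac{n-1}{n-2+\tau^2}} .
\end{equation}
Under normal errors this event has probability $\alpha/2$, and $r$ is distributed as a coordinate of a uniform point on the unit sphere in $\mathbb R^{n-1}$. The law of $\sqrt{n-1}\,r$ is then within $C/n$ of the standard normal law in total variation \citep{diaconis}. Thus $|Q(t_n)-\alpha/2|\le C/n$. Since $Q(1.95)>0.0255$, we have $t_n\ge1.95$ for all $\alpha\le0.05$ once $n$ exceeds an absolute constant. Smaller $n$ are covered by enlarging $C$.

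By Condition~\ref{c_errors}, we may permute the errors by an independent uniform permutation without changing their distribution. Condition on the unpermuted errors and put $a_i=(\varepsilon_i-\bar\varepsilon)/\sqrt{S_{\varepsilon\varepsilon}}$. By Condition~\ref{c_design}, $r$ is then distributed as in Theorem~\ref{t_perm}. Theorems~\ref{t_tail} and~\ref{t_perm} bound the conditional probability of (\ref{tn}) by $Q(t_n)+C\log n/\sqrt n$. For the other side, change the signs of the errors.\qed

\proofof{t_tail}

We use induction on $m$. For $m=1$ we have $X\le\sqrt3<1.95$. For $m\ge2$ write
\[
X=bU+\sigma X',\qquad b=b_1,\qquad \sigma^2=1-b^2/3,
\]
where $X'\in\cU$ is independent of $U$ and has $m-1$ summands. Put $z=(t-b)/\sigma>0$. By the Cauchy--Schwarz inequality $t=b+\sigma z\le\sqrt{3+z^2}$, so
\begin{equation}\label{zlow}
z\ge\sqrt{t^2-3}>0.89 .
\end{equation}
Regard $\sigma$ and $z$ as functions of $b\in(0,\sqrt3)$ and $t$, and define
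\[
F(b,t)=\frac{E(\sigma Z+b-t)_+}{2b}=\frac\sigma{2b}\,G_1(z).
\]
Direct differentiation gives
\begin{equation}\label{dF}
2b^2\,\partial_bF=tQ(z)-\varphi(z)/\sigma,\qquad \partial_tF=-Q(z)/(2b).
\end{equation}

\emph{a) The case $t\ge2.61$.} By (\ref{zlow}), $(t-bU)/\sigma\ge z>1.95$. The induction hypothesis yields $P(X>t)\le H(b)$, where $H(b)=P(bU+\sigma Z>t)$. Since $H(0+)=Q(t)$, it suffices to show that $H'\le0$.

We have $H(b)=\frac\sigma{2b}\{G_1(z)-G_1((t+b)/\sigma)\}$, and as in (\ref{dF}),
\[
2b^2H'(b)=\int_{(t-b)/\sigma}^{(t+b)/\sigma}(t-y/\sigma)\,\varphi(y)\,dy .
\]
Substitute $y=(t-bw)/\sigma$ and put $\xi=tb/\sigma^2$. The integral becomes a positive multiple of
\[
\int_{-1}^1(w-tb/3)\,e^{\xi w}e^{-b^2w^2/(2\sigma^2)}\,dw .
\]
So we must show that the mean of $w$ under this weight is at most $tb/3$. This mean equals the mean of $|w|\tanh(\xi|w|)$, which increases in $|w|$. It can only grow when the last factor, which decreases in $|w|$, is removed. It is therefore at most $L(\xi)=\coth\xi-1/\xi$.

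We have $L'=1-L^2-2L/\xi$. For $\tilde L=\xi/\rho$, where $\rho=\sqrt{9+\xi^2}$, we find
\[
\tilde L'-(1-\tilde L^2-2\tilde L/\xi)=(2\rho-3)(\rho-3)/\rho^3\ge0 .
\]
Hence $\xi^2(\tilde L-L)\exp\int_0^\xi(\tilde L+L)$ is nondecreasing. It vanishes at zero, so $L\le\tilde L$. Finally, since $t^2\ge6$,
\[
\tilde L(\xi)=\frac{tb}{\sqrt{9+(t^2-6)b^2+b^4}}\le\frac{tb}3 .
\]

\emph{b) The case $1.95\le t\le2.61$.} By Theorem~\ref{t_small}a) we may assume $b>\sqrt3/2$. Integrating out $U$,
\begin{equation}\label{peel}
P(X>t)=\frac{E(\sigma X'+b-t)_+-E(\sigma X'-b-t)_+}{2b}\le\frac\sigma{2b}\,E(X'-z)_+ .
\end{equation}
Write $\sigma=\cos\theta$ and $b=\sqrt3\sin\theta$. By (\ref{hbound}) and (\ref{zlow}),
\[
t\sigma=\tfrac12\bigl(z+z\cos2\theta+\sqrt3\sin2\theta\bigr)\le h(z).
\]
This has two consequences. First, $F$ is nonincreasing in $b$, by (\ref{dF}). Second, $Q(z)/\varphi(t)$ is nonincreasing in $t$, as its logarithmic derivative is $t-h(z)/\sigma$. So for fixed $b$ and $\lambda>0$, the $t$-derivative of $Q(t)-\lambda F(b,t)$ can change sign only from plus to minus. The minimum of this function over $[1.95,2.61]$ is thus attained at an endpoint. The values there, rounded to five decimals, are
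\[
\begin{array}{c|ccc}
t&Q(t)&F(\sqrt3/2,t)&F(1,t)\\\hline
1.95&0.02559&0.02521&0.02467\\
2.61&0.00453&0.00409&0.00374
\end{array}
\]
Consequently, for all $t\in[1.95,2.61]$,
\begin{equation}\label{slack}
\max\bigl\{F(\sqrt3/2,t)+0.0003,\ \ F(1,t)+0.0007,\ \ 1.031\,F(1,t)\bigr\}\le Q(t).
\end{equation}

Suppose $b\le1$. On this range $\partial_bz=(tb/3-1)/\sigma^3<0$, which gives $1.16\le z\le2.1$. Also $\sigma/(2b)\le1/2$. By (\ref{peel}) and Theorem~\ref{t_first}a),
\[
P(X>t)\le F(\sqrt3/2,t)+0.0003 .
\]
Suppose $b>1$. Then $\sigma/(2b)\le1/\sqrt6$, and Theorem~\ref{t_first}b) gives
\[
P(X>t)\le\max\{F(1,t)+0.0007,\ 1.031\,F(1,t)\}.
\]
In both cases (\ref{slack}) completes the proof.\qed

\proofof{t_perm}

The signs of the coefficients do not affect the law of $X$, so $X\in\cU$. Take the $R_i$'s to be the ranks of $U_1,\ldots,U_n$. They are independent of the order statistics $U_{(k)}$. Put $e_k=2k/(n+1)-1$, $d_k=U_{(k)}-e_k$ and $D=\max_k|d_k|$. Then
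\[
T:=\sqrt3\sum a_ie_{R_i}=\sqrt{\frac n{n+1}}\,\sqrt{n-1}\,r,\qquad X-T=\sqrt3\sum a_i(d_{R_i}-\bar d).
\]
The variable $D$ is at most twice the uniform distance between the empirical and true distribution functions of the $U_i$'s. This distance exceeds $y$ with probability at most $2e^{-2ny^2}$ \citep{massart}. Hence $P(D>2\sqrt{\log n/n})\le2/n^2$.

Given the $d_k$'s, the variables $d_{R_i}$ are negatively associated \citep{joag}. Hoeffding's bound on the moment generating function therefore applies separately to the terms with $a_i>0$ and to those with $a_i<0$. Joining the two by the Cauchy--Schwarz inequality, we get
\[
E\Bigl[\exp\Bigl(\lambda\sum a_i(d_{R_i}-\bar d)\Bigr)\Bigm|d_1,\ldots,d_n\Bigr]\le e^{\lambda^2D^2}\qquad(\lambda\in\mathbb R).
\]
So the sum exceeds $2D\sqrt{\log n}$ in absolute value with probability at most $2/n$. Altogether,
\[
P\bigl(|X-T|>4\sqrt3\log n/\sqrt n\bigr)\le4/n .
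\]
The density $g$ of $X$ is even and log-concave with variance one, so $g\le1/\sqrt2$ \citep{hensley}. This proves the assertion with $T$ in place of $\sqrt{n-1}\,r$. By unimodality $|y|g(y)\le1/2$, whence
\begin{equation}\label{scale}
|P(X>\lambda t)-P(X>t)|\le\tfrac12|\log\lambda|\qquad(\lambda>0).
\end{equation}
Thus the factor $\sqrt{n/(n+1)}$ costs at most $C/n$.\qed

\proofof{t_small}

Let $\sinc y=\sin y/y$, and let $f(u)=\prod\sinc(b_iu)$ be the characteristic function of $X$. For $u>0$ define $\omega(u)$ by
\[
e^{-u^2/2}-f(u)=\frac q{20}\,u^4e^{-u^2/2}\,\omega(u).
\]
The first Edgeworth approximation corresponds to $\omega=1$. If $b_1u<\pi$, Euler's product for the sine gives $f(u)=e^{-u^2/2-\psi(u)}$, where
\[
\psi(u)=\sum_{k\ge2}c_ku^{2k}\sum_iv_i^k,\qquad c_k=\frac{3^k\zeta(2k)}{k\pi^{2k}},\qquad c_2=\frac1{20}.
\]
Then $qu^4\omega(u)/20=1-e^{-\psi(u)}$. Since $b_1\le\sqrt3/2$, this applies to all $u<u_0=2\pi/\sqrt3$. The same product shows that $0\le\sinc y\le e^{-y^2/6}$ on $[0,\pi]$. Note that $q\le v_1\le1/4$.

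\emph{Step 1: an upper bound for $\omega$.} For $0\le y\le3.3$,
\begin{equation}\label{taylor}
e^{-y/2}-\sinc\sqrt{3y}\le\frac{y^2}{20}\,e^{-0.3y}.
\end{equation}
To see this, bound $e^{-y/2}$ from above by its Taylor polynomial of degree $6$. Bound $\sinc\sqrt{3y}$ and $e^{-0.3y}$ from below by their Taylor polynomials of degree $5$ in $y$. The right side of (\ref{taylor}) minus the left side is then at least
\[
\frac{y^3}{20}\Bigl[(0.0095-0.00262y)+y^2(0.00058-0.0001y-0.000021y^2)\Bigr],
\]
and both parentheses are positive on $[0,3.3]$.

Let $b_1u\le\pi$. The numbers $p_i=e^{v_iu^2/2}\sinc(b_iu)$ lie in $[0,1]$, so $1-\prod p_i\le\sum(1-p_i)$. Applying (\ref{taylor}) with $y=v_iu^2\le\pi^2/3$, we obtain
\begin{equation}\label{omup}
0\le\omega(u)\le e^{v_1u^2/5}\qquad(b_1u\le\pi).
\end{equation}

\emph{Step 2: a lower bound for $\omega$.} We claim that
\begin{equation}\label{omlow}
\omega(u)\ge\begin{cases}1,&u^2\le6,\\ 6/u^2,&6\le u^2\le9,\\ 54/u^4,&9\le u^2<u_0^2.\end{cases}
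\end{equation}
By Jensen's inequality $\sum_iv_i^{k+1}\ge q^k$. For $u^2\le6$ we also have $c_{k+1}u^{2k+2}\ge(u^4/20)^k/k$. This is an equality for $k=1$, and for $k\ge2$ the ratio of the two sides is at least
\[
\frac k{k+1}\cdot\frac{180}{\pi^4}\Bigl(\frac{60}{\pi^2u^2}\Bigr)^{k-1}>1 .
\]
Summing over $k$ gives $\psi(u)\ge-\log(1-qu^4/20)$, which is the first line of (\ref{omlow}).

For the second line put $p=u^2/6\in[1,1.5]$ and $y=1.8q\le0.45$. Since $\psi(u)/u^4$ increases,
\[
\psi(u)\ge p^2\psi(\sqrt6)\ge-p^2\log(1-y)\ge-\log(1-py).
\]
The last step holds because $-w^{-2}\log(1-w)$ decreases on $(0,0.7]$: it is convex, and its derivative at $0.7$ is negative. So $1-e^{-\psi(u)}\ge py=6qu^2/20$, as claimed. The third line follows because $u^4\omega(u)$ increases on $(0,u_0)$.

On the ranges $u^2\in[6,9]$, $[9,11]$ and $[11,u_0^2)$, (\ref{omlow}) bounds $1-\omega$ by $1/3$, $0.56$ and $0.70$, respectively. These numbers are less than $e^{0.3}-1$, $e^{0.45}-1$ and $e^{0.55}-1$. Together with (\ref{omup}), this gives
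\begin{equation}\label{omabs}
|\omega(u)-1|\le e^{u^2/20}-1\qquad(u<u_0).
\end{equation}

\emph{Step 3: large $u$.} Put $A(u)=qu^4e^{-u^2/2}/20$ and
\[
N(u)=\sum_{i:\,b_iu>\pi}v_i\,|\sinc(b_iu)|^{1/v_i}.
\]
We claim that $A|\omega-1|\le2.7A+N$. If $b_1u\le\pi$, this follows from (\ref{omup}), since $e^{\pi^2/15}<2$. If $b_1u>\pi$, then $qu^4\ge v_1^2u^4>\pi^4/9$, so $e^{-u^2/2}\le1.85A$. The weighted inequality of arithmetic and geometric means gives
\[
|f(u)|\le\sum_iv_i|\sinc(b_iu)|^{1/v_i}\le e^{-u^2/2}+N(u).
\]
Hence $-N\le A\omega\le3.7A+N$, and the claim follows.

For $0\le w\le1/\pi$ the function $pw^p$ is nonincreasing in $p\ge4$. Thus the $i$-th term of $N$ is at most $4v_i^2\sinc^4(b_iu)$, and $\int_0^\infty N(u)\,du/u\le4qJ$, where
\begin{equation}\label{J}
J=\int_\pi^\infty\frac{\sin^4y}{y^5}\,dy=0.00063\ldots<0.00065 .
\end{equation}
Writing $d\mu=u^3e^{-u^2/2}\,du$, we conclude that
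\begin{equation}\label{omtail}
\int_{u_0}^\infty|\omega-1|\,d\mu\le2.7(2+u_0^2)e^{-u_0^2/2}+80J<0.109 .
\end{equation}

\emph{Step 4: part a).} By Fourier inversion,
\begin{align}
\frac{20\pi}q\bigl(Q(t)-P(X>t)\bigr)&=-\int_0^\infty\sin(tu)\,\omega\,d\mu\nonumber\\
&=\pi(t^3-3t)\varphi(t)-\int_0^\infty\sin(tu)(\omega-1)\,d\mu .\label{inv}
\end{align}
We bound the last integral from above, using the function
\[
I(y)=\int_y^\infty(e^{u^2/20}-1)\,d\mu=\frac{(1+0.45y^2)e^{-0.45y^2}}{0.405}-(2+y^2)e^{-y^2/2}.
\]
Its values at $0$, $\sqrt{2.6}$, $2.4$, $3$ and $u_0$ are, to four decimals, $0.4691$, $0.4093$, $0.2284$, $0.0950$ and $0.0248$. By (\ref{omabs}), the interval $[0,\sqrt{2.6}]$ contributes less than $0.060$. By (\ref{omtail}), $[u_0,\infty)$ contributes less than $0.109$.

If $1.95\le t\le2\pi/3$, then $\sin(tu)\le0$ on $[\sqrt{2.6},3]$. By (\ref{omlow}), this interval contributes at most
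\[
\int_{\sqrt6}^3(1-6/u^2)\,d\mu=2e^{-3}-5e^{-4.5}<0.045 .
\]
The interval $[3,u_0]$ contributes less than $0.071$. The total is less than $0.285$.

If $2\pi/3\le t\le2.61$, then $\sin(tu)\le0$ and $\omega\ge1$ on $[\sqrt{2.6},2.4]$, so the integrand is nonpositive there. The interval $[2.4,u_0]$ contributes less than $0.204$. The total is less than $0.373$.

On $[1.95,2.61]$ the function $\pi(t^3-3t)\varphi(t)$ first increases and then decreases. It exceeds $0.292$ at $1.95$, and it exceeds $0.40$ at $2\pi/3$ and at $2.61$. So (\ref{inv}) is positive in both cases.

\emph{Step 5: part b).} The formula $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}du$ gives
\[
\frac{20}q\bigl(E(X-s)_+-G_1(s)\bigr)=-(s^2-1)\varphi(s)+\frac1\pi\int_0^\infty\frac{\cos(su)}u\,(\omega-1)\,d\mu .
\]
By (\ref{omabs}) and (\ref{omtail}), the last term is at most
\[
\frac1\pi\Bigl(\sqrt{\pi/2}\,\bigl(0.9^{-3/2}-1\bigr)+\frac{0.109}{u_0}\Bigr)<0.08 .
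\]
\qed

\proofof{t_second}

We use the fact that sums of independent centered uniform and normal variables have even log-concave, hence unimodal, densities.

{\it Part a):} Put $\delta(y)=E(Z-y)_+^2-E(\sqrt3\,U-y)_+^2$. Both variables are symmetric with variance one, so $\delta$ is odd. The function $\delta''(y)/2=Q(y)-P(\sqrt3\,U>y)$ vanishes at zero, is convex on $[0,\sqrt3]$, and is positive from $\sqrt3$ on. Hence $\delta$ is concave on some interval $[0,y_0]$ and convex on $[y_0,\infty)$. As $\delta(0)=\delta(\infty)=0$, it follows that $\delta\ge0$ on $[0,\infty)$.

Now replace the summands of $X$, one at a time, by normal variables with the same variances. Let $g$ be the density of the sum of the other summands at the $i$-th replacement. The change in $E(\,\cdot-y)_+^2$ is
\[
v_i\int_0^\infty\delta(w/\sqrt{v_i})\,\bigl(g(y-w)-g(y+w)\bigr)\,dw\ge0 .
\]

{\it Part b):} Being symmetric and unimodal, $X$ is distributed as $VU$ for some $V\ge0$ independent of $U$, and $EV^2=3$. The function $\frac12\{(y+w)_+^2+(y-w)_+^2\}$ equals $y^2+w^2$ for $|w|\le y$, and $\frac12(y+|w|)^2$ otherwise. It is thus a concave function of $w^2$. Apply Jensen's inequality to $V^2$, given $U$.\qed

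\proofof{t_first}

The function $(s^2-1)\varphi(s)$ is at least $0.07$ on $[1.16,2.1]$ and at least $-0.056$ on $[0.89,\infty)$. If $v_1\le1/4$, Theorem~\ref{t_small}b) therefore bounds the excess over $G_1(s)$ by $0.01/80$ in a), and by $0.136/80=0.0017$ in b).

Let $v_1>1/4$ and $s\ge0.89$. Write $X=bU+W$, where $b=b_1>\sqrt3/2$ and $W$ has variance $\sigma^2=1-b^2/3$. Integrating out $U$,
\begin{equation}\label{peel2}
E(X-s)_+=\frac{E(W+b-s)_+^2-E(W-b-s)_+^2}{4b}\le\frac{E(W+b-s)_+^2}{4b}.
\end{equation}

\emph{The case $b\le s$.} If $\sigma=0$, the left side of (\ref{peel2}) is zero. Otherwise put $z=(s-b)/\sigma\ge0$. By Theorem~\ref{t_second}a), (\ref{peel2}) is at most $F_2(b)=\sigma^2G_2(z)/(4b)$. With $\sigma$ and $z$ regarded as functions of $b$,
\[
4b^2F_2'(b)=(2b\sigma+\sigma^2z)\,G_1(z)-(2-\sigma^2)\,Q(z).
\]
For $\sigma^2\le3/4$ we have $\sigma^2\le0.6(2-\sigma^2)$. Moreover,
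\[
\tfrac32(2-\sigma^2)^2-(2b\sigma)^2=\tfrac32(3\sigma^2-2)^2\ge0 .
\]
So (\ref{kbound}) shows that $F_2'\le0$ on $[\sqrt3/2,b]$. Put $X_0=\frac{\sqrt3}2(U+Z)$. Using the equality in (\ref{peel2}) for $X_0$, we get
\[
E(X-s)_+\le F_2(\sqrt3/2)=E(X_0-s)_++\frac{\sqrt3}8\,G_2\Bigl(\frac{2s}{\sqrt3}+1\Bigr).
\]
The variable $X_0$ is a limit in distribution of members of $\cU$ with $v_1=1/4$ and $q\to1/16$. Their variances are bounded, so Theorem~\ref{t_small}b) holds for $X_0$ with $q=1/16$. The excess over $G_1(s)$ is therefore at most
\[
\frac{0.01}{320}+\frac{\sqrt3}8G_2(2.3)<0.0006\ \text{ in a)},\qquad
\frac{0.136}{320}+\frac{\sqrt3}8G_2(2)<0.0017\ \text{ in b)},
\]
since $G_2(2.3)<0.00231$ and $G_2(2)<0.00577$.

\emph{The case $b>s$.} Now $0.89\le s<\sqrt3$. Put $c=\sqrt{3-b^2}$. By Theorem~\ref{t_second}b), (\ref{peel2}) is at most $\Psi=E(cU+b-s)_+^2/(4b)$. We show that
\begin{equation}\label{tri}
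\Psi\le(\sqrt6-s)^3/36 .
\end{equation}

Suppose $b-c\le s$, and put $B=b+c$. Then
\[
\Psi=\frac{(B-s)^3}{24bc}=\frac{(B-s)^3}{12(B^2-3)} .
\]
Since $b>0.89$, also $c-b<0.6<s$. Hence $B^2=6-(b-c)^2$ lies in $[6-s^2,6]$. On this range the derivative of $\Psi$ in $B$ has the sign of
\[
B^2+2Bs-9\ge2s\sqrt{6-s^2}-s^2-3,
\]
and the right side is nonnegative for $0.6\le s^2\le3$. Taking $B=\sqrt6$ gives (\ref{tri}).

Suppose $b-c\ge s$. Then $\Psi=b/6-s/2+(1+s^2)/(4b)$, which is convex in $b$. It suffices to check the two ends of this range of $b$. The end $b-c=s$ has just been treated. At $b=\sqrt3$ we have $\Psi=(\sqrt3-s)^2/(4\sqrt3)$. Its ratio to the right side of (\ref{tri}) is below one at $s=0.89$, and it decreases in $s$ because $2/(\sqrt3-s)>3/(\sqrt6-s)$. This proves (\ref{tri}).

Finally, consider the ratio $(\sqrt6-s)^3/(36\,G_1(s))$. Its logarithmic derivative is $\kappa(s)-3/(\sqrt6-s)$. This is negative at $s=0.89$, where $\kappa<1.83$, and it decreases on $[0.89,\sqrt3]$ because $\kappa'\le1<3/(\sqrt6-s)^2$. So the ratio decreases. It is less than $1.031$ at $s=0.89$ and less than $1$ at $s=1.16$, which gives both parts.\qed

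\proofof{t_limits}

{\it Part a):} $P(U_1+U_2+U_3>1.8)=1.2^3/48=0.036$, whereas $Q(1.8)=0.03593\ldots$

{\it Part b):} Put $z=z_{\alpha/2}\in(0,\sqrt3)$ and note that $t_n\to z$ in (\ref{tn}). Let the errors be iid Bernoulli with success probability $\lambda/n$. The number of ones tends in distribution to a Poisson variable with mean $\lambda$. Given that this number is $k\ge1$, Theorem~\ref{t_perm} shows that $\sqrt{n-1}\,r$ tends to $X_k=\sqrt{3/k}\,(U_1+\cdots+U_k)$. By the Edgeworth expansion \citep[Section XVI.4]{feller},
\[
P(|X_k|>z)=\alpha+\frac{(3z-z^3)\varphi(z)}{10k}+o(1/k).
\]
The excess over $\alpha$ is thus at least a positive multiple of $1/k$ for $k\ge k_0$, say. The Poisson probability of $\{k<k_0\}$ is exponentially small in $\lambda$. So for large $\lambda$ the limiting probability of missing $\beta_1$ exceeds $\alpha$. The error vectors for which the CI misses $\beta_1$ form an open set. The conclusion therefore persists if we add independent normal noise whose variance tends to zero fast enough.

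{\it Part c):} Let four errors at random positions equal one and the others zero. The criterion (\ref{tn}) holds in any design. Here $\sqrt{n-1}\,r$ tends to $(\eta_1+\cdots+\eta_4)/(2\sqrt{13/108})$, where $\eta_i=\pm\frac13+\frac16U_i$ with independent fair signs. Since $2\sqrt{13/108}\,z_{0.025}<1.361$, this limit exceeds $z_{0.025}$ whenever all four signs are positive and $U_1+\cdots+U_4>0.17$. The density of the last sum is at most $1/3$. By symmetry, the limiting probability of missing $\beta_1$ is at least $\frac2{16}\bigl(\frac12-\frac{0.17}3\bigr)>0.055$.\qed

\proofof{t_random}

Condition on $(M,\varepsilon)$. Let $\Pi$ be the projection onto the orthogonal complement of the columns of $M$. Its rank is $k=\nu+1$. After shifting and rescaling we may take $x_i=\sqrt3\,U_i$. If $\Pi\varepsilon=0$, the CI contains $\beta_1$. Otherwise, as in (\ref{tn}), it misses $\beta_1$ if and only if
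\[
\frac{\sqrt k\,|X|}{\|\Pi x\|}>t_{\nu+2},\qquad\text{where } X=\frac{\langle x,\Pi\varepsilon\rangle}{\|\Pi\varepsilon\|}\in\cU .
\]
We have $E\|\Pi x\|^2=k$. The Hanson--Wright inequality \citep{rudelson} gives $P(|\,\|\Pi x\|^2-k|>\delta k)\le2e^{-k\delta^2/C}$ for $0<\delta\le1$. By (\ref{scale}), for $\delta\le1/2$ the probability of a miss is at most
\[
P(|X|>t_{\nu+2})+C\delta+2e^{-k\delta^2/C}.
\]
For large $\nu$ the first term is at most $\alpha+C/\nu$, by Theorem~\ref{t_tail} and the bounds on $t_n$ in the proof of Theorem~\ref{t_main}. Take $\delta=\log k/\sqrt k$. Bounded $\nu$ are covered by enlarging $C$.\qed

\proofof{t_weighted}

The ranks $R_i$ of the errors form a uniformly random permutation. Let $r$ be the sample correlation of the pairs $(x_i,R_i)$. Then
\[
\sum_{i<j}(x_j-x_i)\,\mathrm{sign}(S_{ij}-\beta_1)=\sum_ix_i(2R_i-n-1)=\sqrt{n-1}\,r\,\sqrt{n(n+1)S_{xx}/3}.
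\]
Apply Theorem~\ref{t_perm} with $a_i=\pm(x_i-\bar x)/\sqrt{S_{xx}}$, and then Theorem~\ref{t_tail} with $t=z_{\alpha/2}>1.95$.\qed

\end{document}
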